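\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ni}{\mathcal{N}_i}

\begin{document}

\title{A Short Convergence Proof for Distributed Optimization with Progressive Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the distributed projected-gradient method of Pu, Zeilinger and Jones, in which neighbouring nodes exchange variables and gradients through quantizers with a fixed number of bits and geometrically shrinking intervals. Convergence proofs for such methods face a circle: the rate needs the messages to stay inside the intervals, and they stay inside because of the rate. We remove the circle by studying a run in which out-of-range values are passed on unquantized. For this run, the rate follows from one scalar recursion. Two triangle inequalities then show that no value is ever out of range, so this run is the actual one. We obtain the main theorem of Pu, Zeilinger and Jones and its accelerated variant, with the original constants and without citing any convergence theorem. Finally, an example shows that two conditions used tacitly in the original proof, on the step size and on the starting point, cannot be dropped.
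\end{abstract}

\section{Introduction}

When the nodes of a network minimize a common cost over digital links, every message has to fit into finitely many bits. Linear convergence can survive this restriction if the quantization intervals shrink as the iterates settle. The idea goes back to Tsitsiklis and Luo \cite{TL}, and was developed for average consensus in \cite{TKPF}.

In \cite{PZJ}, Pu, Zeilinger and Jones apply it to constrained problems with two quantized exchanges per iteration. Their main result, Theorem~III.14 in the arXiv numbering, gives explicit conditions on the number of bits and the initial intervals under which a prescribed linear rate is attained. It has since been used in distributed predictive control \cite{YWMP}. The proof imports the theory of inexact proximal-gradient methods from \cite{SRB} and expresses quantization as a gradient error and a proximal error. It then derives a rate conditional on all earlier messages being in range, and removes the condition by strong induction.

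Later analyses are more general. In \cite{MSL}, the authors argue directly from a contraction property, for algorithms with one exchange per iteration. The range of the quantizer is still checked inside the induction for the rate. The gradient-tracking analysis of \cite{XWYX} also excludes saturation by induction. Compressors with bounded absolute error are studied in \cite{YZYCJ}. Closest to our argument is \cite{MSLee}, which allows several exchanges, assumes an error bound valid for every input, and counts the bits after proving convergence. It uses codes of variable length, and its induction carries both the optimization error and the quantizer inputs. None of these results is stated for the quantizer conditions and constants of \cite{PZJ}.

We follow the order of \cite{MSLee}, convergence first and bits afterwards. To make it available for quantizers of finite range, we use the truncation device familiar from differential equations: modify the system outside a region, then prove that the modified solution never leaves that region. The gradient error decomposition and the triangle inequalities are essentially those of \cite{PZJ}, and the contraction estimate is classical. The contribution is the resulting proof:
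\begin{itemize}
\item Main theorem: We prove \cite[Theorem~III.14]{PZJ}, including the fact that all messages are in range. The only induction is one line long and involves neither the quantizer inputs nor the conditions on the number of bits. No proximal error, conditional rate or summation of past errors is needed. The whole proof is Proposition~\ref{p:pg} and Section~\ref{s:main}.
\item Accelerated algorithm: The same argument proves \cite[Theorem~III.19]{PZJ}, with a Lyapunov function in place of the distance to the optimum. The main theorem does not depend on this part.
\item Hypotheses: The algorithms in \cite{PZJ} are written for any step size $\tau<1/L$ and start at the origin. The proofs there use the contraction factor of $\tau=1/L$ and treat the origin as feasible. We allow every $\tau\le 1/L$, with its own contraction factor, and every feasible start. Section~\ref{s:ex} shows that the main theorem is false if either point is ignored.
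\end{itemize}

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. Throughout, $\CC$ is a nonempty closed convex set and $\Proj_\CC$ is the Euclidean projection onto it, which is nonexpansive. The function $f$ is $\sigma_f$-strongly convex with $L$-Lipschitz gradient on the whole space, and $x^\star$ is its minimizer over $\CC$. We fix a step size and set
\[
0<\tau\le 1/L,\qquad \gamma=\tau\sigma_f .
\]
For $\tau=1/L$ this is the parameter $\gamma=\sigma_f/L$ of \cite{PZJ}. We assume $\gamma<1$, since the constants of \cite{PZJ} are undefined otherwise.

\subsection{Inexact Projected-Gradient Method}
The following estimate is classical; compare \cite{SRB}.

\begin{proposition}\label{p:pg}
If $x^+=\Proj_\CC\big(x-\tau(\nabla f(x)+e)\big)$, then $\|x^+-x^\star\|\le(1-\gamma)\|x-x^\star\|+\tau\|e\|$.
\end{proposition}
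\begin{IEEEproof}
Optimality gives $x^\star=\Proj_\CC(x^\star-\tau\nabla f(x^\star))$, so it suffices to show that $x\mapsto x-\tau\nabla f(x)$ is $(1-\gamma)$-Lipschitz. If $f$ is $C^2$, the Jacobian of this map is symmetric with eigenvalues in $[0,1-\gamma]$. The general case follows by mollifying $f$, which preserves $\sigma_f$ and $L$ and approximates $\nabla f$ pointwise.
\end{IEEEproof}

\subsection{Inexact Accelerated Projected-Gradient Method}
This subsection is needed only in Section~\ref{s:acc}. Let $\theta=\sqrt\gamma$, $\mu=\sqrt{1-\theta}$ and $\eta=\frac{1-\theta}{1+\theta}$. Starting from $x^{-1}=x^0\in\CC$, consider
\begin{equation}\label{e:apg}
y^k=x^k+\eta(x^k-x^{k-1}),\qquad x^{k+1}=\Proj_\CC\big(y^k-\tau(\nabla f(y^k)+e^k)\big).
\end{equation}
We measure progress by the standard Lyapunov function of the exact method (see the proof of \cite[Theorem~10.42]{Beck}):
\[
W_k=\Big(\tfrac{2}{\sigma_f}\big(f(x^k)-f(x^\star)\big)+\|z^k-x^\star\|^2\Big)^{1/2},\qquad z^k=x^{k-1}+\tfrac1\theta(x^k-x^{k-1}).
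\]

\begin{proposition}\label{p:apg}
We have $W_0\le2\sqrt{(f(x^0)-f(x^\star))/\sigma_f}$ and, for all $k\ge0$,
\[
\|x^k-x^\star\|\le W_k,\qquad W_{k+1}\le\mu W_k+\tfrac{2\theta}{\sigma_f}\|e^k\| .
\]
\end{proposition}

A direct proof is in Section~\ref{a:apg}.

\subsection{Uniform quantizer}
A scalar quantizer $Q$ has a number of bits $n$, a mid-value $\bar v$ and an interval length $l$. An input $v$ is \emph{in range} if $|v-\bar v|\le l/2$. We use only the property
\begin{equation}\label{e:q}
|Q(v)-v|\le l/2^{n+1}\quad\text{whenever $v$ is in range.}
\end{equation}
On other inputs $Q$ may do anything. The quantizer of \cite{PZJ}, which rounds to a nearest point of $\bar v+2^{-n}l\,\mathbb Z$, satisfies \eqref{e:q} with or without clipping. So does rounding to the centres of $2^n$ equal cells of the interval. Vectors are quantized entry by entry.

\section{Distributed optimization with limited communication}

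\subsection{Distributed optimization problem}
The network is an undirected graph on $M$ nodes. The neighbourhood $\Ni$ of node $i$ contains $i$ and has at most $d$ elements. Node $i$ owns a variable $x_i\in\CC_i$ of dimension at most $\bar m$. Stacking all variables gives $x\in\CC=\prod_i\CC_i$, and stacking those of $\Ni$ gives $x_{\Ni}=E_ix\in\CC_{\Ni}=\prod_{j\in\Ni}\CC_j$. For $j\in\Ni$, the matrix $F_{ji}$ extracts $x_i$ from $x_{\mathcal N_j}$. We put $s=\sqrt{d\bar m}$, so that $\|v\|\le s\|v\|_\infty$ for vectors of the size of $x_{\Ni}$.

\begin{problem}
Minimize $f(x)=\sum_{i=1}^M f_i(x_{\Ni})$ over $x\in\CC$.
\end{problem}

\begin{assumption}\label{as:f}
The sets $\CC_i$ are nonempty, closed and convex. The sum $f$ is $\sigma_f$-strongly convex, $\nabla f$ is $L$-Lipschitz, and each $\nabla f_i$ is $L_{\max}$-Lipschitz.
\end{assumption}

\subsection{Description of the algorithm}
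Algorithm~\ref{al:pg} is Algorithm~3 of \cite{PZJ}, where $x^0=0$. Each node sends first its variable and then its local gradient. Each quantizer is centred at its previous output, and its interval shrinks by a factor $\kappa$ per iteration.

\begin{algorithm}[H]
\caption{Distributed algorithm with quantization refinement \cite{PZJ}}\label{al:pg}
Choose $1-\gamma<\kappa<1$, $C_\alpha,C_\beta>0$ and $x^0\in\CC$. Set $\hat x^{-1}=x^0$ and $\hat g_i^{-1}=\nabla f_i(x^0_{\Ni})$. For $k=0,1,\dots$, every node $i$ does the following.
\begin{enumerate}
\item Quantize $x_i^k$ with mid-value $\hat x_i^{k-1}$ and length $C_\alpha\kappa^k$. Send the result $\hat x_i^k$ to the neighbours.
\item Compute $\tilde x^k_{\Ni}=\Proj_{\CC_{\Ni}}(\hat x^k_{\Ni})$ and $g_i^k=\nabla f_i(\tilde x^k_{\Ni})$.
\item Quantize $g_i^k$ with mid-value $\hat g_i^{k-1}$ and length $C_\beta\kappa^k$. Send the result $\hat g_i^k$ to the neighbours.
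\item Set $x_i^{k+1}=\Proj_{\CC_i}\big(x_i^k-\tau\sum_{j\in\Ni}F_{ji}\hat g_j^k\big)$.
\end{enumerate}
\end{algorithm}

\subsection{Distributed algorithm with quantization refinement}\label{s:main}
Write $\alpha=C_\alpha/2^{n+1}$ and $\beta=C_\beta/2^{n+1}$. The constants of \cite[Theorem~III.14]{PZJ} are
\[
C_1=M\sqrt{\bar m}\,(L_{\max}d\alpha+\sqrt d\,\beta),\qquad C_2=\frac{M\sqrt{\bar m}\,\alpha}{\sqrt2},\qquad
B=\|x^0-x^\star\|+\frac{(C_1+\sqrt{2L}\,C_2)\kappa}{L(\kappa+\gamma-1)(1-\gamma)} .
\]
Since $\kappa>1-\gamma$, we have $(\kappa+\gamma-1)B\ge C_1/L\ge\tau C_1$. Thus
\begin{equation}\label{e:B}
\|x^0-x^\star\|\le B,\qquad (1-\gamma)B+\tau C_1\le\kappa B .
\end{equation}

Define the \emph{bypassed run} by executing Algorithm~\ref{al:pg} with one change: a scalar quantizer whose input is out of range returns that input exactly. This is only a device for the proof. By \eqref{e:q}, the bypassed run satisfies
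\begin{equation}\label{e:err}
\|\hat x_i^k-x_i^k\|_\infty\le\alpha\kappa^k,\qquad\|\hat g_i^k-g_i^k\|_\infty\le\beta\kappa^k\qquad\text{for all $i$ and all $k\ge0$,}
\end{equation}
whatever $n$, $C_\alpha$ and $C_\beta$ are.

\begin{lemma}\label{l:rate}
Under Assumption~\ref{as:f}, the bypassed run satisfies $\|x^k-x^\star\|\le B\kappa^k$ for all $k\ge0$.
\end{lemma}
\begin{IEEEproof}
The projection in Step~2 is nonexpansive and fixes the feasible point $x^k_{\Ni}$. Hence
\begin{equation}\label{e:g}
\|g_i^k-\nabla f_i(x^k_{\Ni})\|\le L_{\max}\|\hat x^k_{\Ni}-x^k_{\Ni}\|\le L_{\max}s\alpha\kappa^k .
\end{equation}
Stacked over the nodes, Step~4 reads $x^{k+1}=\Proj_\CC(x^k-\tau(\nabla f(x^k)+e^k))$ with $e^k=\sum_iE_i^T\big(\hat g_i^k-\nabla f_i(x^k_{\Ni})\big)$. By \eqref{e:err} and \eqref{e:g}, $\|e^k\|\le Ms(L_{\max}\alpha+\beta)\kappa^k\le C_1\kappa^k$. The claim holds for $k=0$ by \eqref{e:B}. If it holds for $k$, then Proposition~\ref{p:pg} and \eqref{e:B} give
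\[
\|x^{k+1}-x^\star\|\le\big((1-\gamma)B+\tau C_1\big)\kappa^k\le B\kappa^{k+1}.
\]
\end{IEEEproof}

The next assumption is \cite[Assumption~III.10]{PZJ} with its terms regrouped. Section~\ref{a:const} matches the coefficients.

\begin{assumption}\label{as:bits}
The parameters $n$, $C_\alpha$ and $C_\beta$ satisfy
\[
(1+\kappa)B+M\sqrt{\bar m}\,\alpha\le\frac{\kappa C_\alpha}2,\qquad
(1+\kappa)L_{\max}\big(B+d\sqrt{\bar m}\,\alpha\big)+s\beta\le\frac{\kappa C_\beta}2 .
\]
\end{assumption}

\begin{lemma}\label{l:range}
Under Assumptions~\ref{as:f} and~\ref{as:bits}, every quantizer input of the bypassed run is in range.
\end{lemma}
\begin{IEEEproof}
At iteration $0$ we have $x_i^0=\hat x_i^{-1}$, and \eqref{e:g} gives $\|g_i^0-\hat g_i^{-1}\|\le L_{\max}s\alpha\le C_\beta/2$. For $k\ge0$, Lemma~\ref{l:rate} gives $\|x^{k+1}-x^k\|\le(1+\kappa)B\kappa^k$. Using \eqref{e:err}, and \eqref{e:g} at $k$ and $k+1$, we get
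\begin{align*}
\|x_i^{k+1}-\hat x_i^k\|_\infty&\le\|x^{k+1}-x^k\|+\alpha\kappa^k\le\big[(1+\kappa)B+\alpha\big]\kappa^k\le\tfrac12C_\alpha\kappa^{k+1},\\
\|g_i^{k+1}-\hat g_i^k\|_\infty&\le L_{\max}\|x^{k+1}-x^k\|+L_{\max}s\alpha(\kappa^{k+1}+\kappa^k)+\beta\kappa^k\\
&\le\big[(1+\kappa)L_{\max}(B+s\alpha)+\beta\big]\kappa^k\le\tfrac12C_\beta\kappa^{k+1}.
\end{align*}
In each case the last step is Assumption~\ref{as:bits}, with $1\le M\sqrt{\bar m}$ and $1\le s\le d\sqrt{\bar m}$.
\end{IEEEproof}

\begin{theorem}[Theorem~III.14 in \cite{PZJ}]\label{t:main}
Let Assumptions~\ref{as:f} and~\ref{as:bits} hold, with $1-\gamma<\kappa<1$. Then every quantizer input of Algorithm~\ref{al:pg} is in range, and for all $k\ge0$
\[
\|x^k-x^\star\|\le\kappa^k\left[\|x^0-x^\star\|+\frac{(C_1+\sqrt{2L}\,C_2)\kappa}{L(\kappa+\gamma-1)(1-\gamma)}\right].
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{l:range}, the bypassed run never uses the bypass. It therefore obeys the recursion of Algorithm~\ref{al:pg} from the same initial data, so it is the actual run. The bound is Lemma~\ref{l:rate}.
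\end{IEEEproof}

\begin{remark}
The proof works for any number $B$ satisfying \eqref{e:B} and Assumption~\ref{as:bits}. In both the assumption and the bound, $B$ may thus be lowered to $\max\{\|x^0-x^\star\|,\ \tau C_1/(\kappa+\gamma-1)\}$, in which $C_2$ does not appear.
\end{remark}

\begin{remark}
For the same reason, the value of $B$ computed with $\sigma_f/L$ in place of $\gamma$, as in \cite{PZJ}, remains valid for a range of step sizes below $1/L$. Let $\rho=1-\sigma_f/L$ and $0<\rho<\kappa<1$. That value satisfies $C_1\le L\rho(\kappa-\rho)B/\kappa$. So \eqref{e:B} holds if $1-\tau L(1-\rho)+\tau L\rho(\kappa-\rho)/\kappa\le\kappa$, that is, if
\[
\tau L\ge\frac{\kappa(1-\kappa)}{\kappa(1-\kappa)+(\kappa-\rho)^2}.
\]
\end{remark}

\subsection{Accelerated distributed algorithm with quantization refinement}\label{s:acc}
The accelerated algorithm \cite[Algorithm~4]{PZJ} also sets $x^{-1}=x^0$ and $\tilde x^{-1}_{\Ni}=x^0_{\Ni}$, and forms
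\[
y^k=x^k+\eta(x^k-x^{k-1}),\qquad\tilde y^k_{\Ni}=\tilde x^k_{\Ni}+\eta(\tilde x^k_{\Ni}-\tilde x^{k-1}_{\Ni}).
\]
It takes $g_i^k=\nabla f_i(\tilde y^k_{\Ni})$ in Step~2, uses $y_i^k$ in place of $x_i^k$ in Step~4, and allows $\mu<\kappa<1$. Its constants in \cite{PZJ} are $C_3=M\sqrt{\bar m}\,(3L_{\max}d\alpha/\kappa+\sqrt d\,\beta)$, $C_4=C_2$ and
\[
B'=2\sqrt{\frac{f(x^0)-f(x^\star)}{\sigma_f}}+\frac{(2C_3+2\sqrt{2L}\,C_4+\sqrt{2\sigma_f}\,C_4)\kappa}{\sigma_f(\kappa-\mu)\mu}.
\]
With $c=2+1/\kappa$, the following is \cite[Assumption~III.17]{PZJ}; see again Section~\ref{a:const}.

\begin{assumption}\label{as:bits2}
The parameters $n$, $C_\alpha$ and $C_\beta$ satisfy
\[
(1+\kappa)B'+M\sqrt{\bar m}\,\alpha\le\frac{\kappa C_\alpha}2,\qquad
(1+\kappa)cL_{\max}\big(B'+d\sqrt{\bar m}\,\alpha\big)+s\beta\le\frac{\kappa C_\beta}2 .
\]
\end{assumption}

\begin{theorem}[Theorem~III.19 in \cite{PZJ}]
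Let Assumptions~\ref{as:f} and~\ref{as:bits2} hold, with $\sqrt{1-\sqrt\gamma}<\kappa<1$. Then every quantizer input of the accelerated algorithm is in range, and $\|x^k-x^\star\|\le B'\kappa^k$ for all $k\ge0$.
\end{theorem}
\begin{IEEEproof}
Consider the bypassed run of this algorithm, which satisfies \eqref{e:err}. Since $0<\eta<1$, any sequence with $v^{-1}=0$ and $\|v^k\|\le A\kappa^k$ for all $k\ge0$ satisfies
\begin{equation}\label{e:ext}
\|v^k+\eta(v^k-v^{k-1})\|\le cA\kappa^k .
\end{equation}
Taking $v^k=\tilde x^k_{\Ni}-x^k_{\Ni}$ and $A=s\alpha$, we obtain in place of \eqref{e:g}
\begin{equation}\label{e:g2}
\|g_i^k-\nabla f_i(y^k_{\Ni})\|\le cL_{\max}s\alpha\kappa^k .
\end{equation}
So the run has the form \eqref{e:apg} with $\|e^k\|\le Ms(cL_{\max}\alpha+\beta)\kappa^k\le C_3\kappa^k$, because $c\le3/\kappa$. The definition of $B'$ gives $\mu B'+2C_3/\sigma_f\le\kappa B'$. By Proposition~\ref{p:apg} and induction, $\|x^k-x^\star\|\le W_k\le B'\kappa^k$.

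Now \eqref{e:ext} with $v^k=x^{k+1}-x^k$ and $A=(1+\kappa)B'$ gives $\|y^{k+1}-y^k\|\le c(1+\kappa)B'\kappa^k$. The triangle inequalities of Lemma~\ref{l:range}, with \eqref{e:g2} and Assumption~\ref{as:bits2}, become
\begin{align*}
\|x_i^{k+1}-\hat x_i^k\|_\infty&\le\big[(1+\kappa)B'+\alpha\big]\kappa^k\le\tfrac12C_\alpha\kappa^{k+1},\\
\|g_i^{k+1}-\hat g_i^k\|_\infty&\le\big[(1+\kappa)cL_{\max}(B'+s\alpha)+\beta\big]\kappa^k\le\tfrac12C_\beta\kappa^{k+1}.
\end{align*}
At iteration $0$ we have $y^0=x^0=\hat x^{-1}$ and $\|g_i^0-\hat g_i^{-1}\|\le cL_{\max}s\alpha\le C_\beta/2$. The bypass is thus never used, and the bypassed run is the actual run.
\end{IEEEproof}

\section{Numerical Example}\label{s:ex}
This example shows why we tie $\gamma$ to the step size and require a feasible start. Take one node with variable $x=(u,v)\in\mathbb R^2$ and cost
\[
f(x)=\tfrac12(u-3)^2+\tfrac9{20}v^2,
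\]
so that $\sigma_f=0.9$ and $L=L_{\max}=1$. Use the quantizer and the initialization of \cite{PZJ}, namely $x^0=\hat x^{-1}=0$ and $\hat g^{-1}=\nabla f(\Proj_\CC(0))$. The first two messages equal their mid-values and are sent exactly. In both cases below, $x^\star=(3,0)$.

Let $\kappa=0.2$ and $C_\alpha=C_\beta=40$, and compute $B$ with $\sigma_f/L=0.9$ in place of $\gamma$. Then $B\to3$ as $n\to\infty$. Since $3(1+\kappa)=3.6<4=\kappa C_\alpha/2$, Assumption~\ref{as:bits} holds for large $n$. The bound $\kappa B$ asserted for $\|x^1-x^\star\|$ tends to $0.6$.
\begin{itemize}
\item Small step size: If $\CC=\mathbb R^2$ and $\tau=1/2$, then $x^1=(1.5,0)$ and $\|x^1-x^\star\|=1.5$.
\item Infeasible start: If $\CC=[1,\infty)\times\mathbb R$ and $\tau\le1$, the gradient is evaluated at $(1,0)$. Then $x^1=(\max\{1,2\tau\},0)$ and $\|x^1-x^\star\|\ge1$.
\end{itemize}
The bound fails in both cases. When the origin is infeasible, Theorem~\ref{t:main} applies with $x^0=\Proj_\CC(0)$.

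\section{Appendix}

\subsection{Proof of Proposition~\ref{p:apg}}\label{a:apg}
\begin{IEEEproof}
We carry the error through the standard argument for the exact method. Translate so that $x^\star=0$ and $f(x^\star)=0$. Optimality and strong convexity give $f(u)\ge\frac{\sigma_f}2\|u\|^2$ on $\CC$. As $z^0=x^0$, this yields the bound on $W_0$ and $\|x^k\|\le W_k$.

Drop the index $k$ and write $+$ for $k+1$. The point $x^+$ minimizes
\[
q(u)=f(y)+\langle\nabla f(y)+e,u-y\rangle+\tfrac1{2\tau}\|u-y\|^2
\]
over $\CC$, so $q(x^+)+\frac1{2\tau}\|u-x^+\|^2\le q(u)$ for all $u\in\CC$. Bound $q(x^+)$ from below using $L\le1/\tau$, and $q(u)$ from above using strong convexity with $\sigma_f=\theta^2/\tau$. This gives
\begin{equation}\label{e:3pt}
f(x^+)+\tfrac1{2\tau}\|u-x^+\|^2\le f(u)+\tfrac{1-\theta^2}{2\tau}\|u-y\|^2+\langle e,u-x^+\rangle .
\end{equation}
Choose $u=(1-\theta)x\in\CC$. Then $u-x^+=-\theta z^+$. Also $y=\frac{x+\theta z}{1+\theta}$, so $u-y=-\theta\,\frac{\theta x+z}{1+\theta}$. Strong convexity of $f$ and convexity of $\|\cdot\|^2$ give
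\[
f(u)\le(1-\theta)\Big(f(x)-\tfrac{\sigma_f}2\theta\|x\|^2\Big),\qquad
\tfrac{1-\theta^2}{2\tau}\|u-y\|^2\le(1-\theta)\tfrac{\sigma_f}2\big(\theta\|x\|^2+\|z\|^2\big).
\]
Inserting these in \eqref{e:3pt} cancels the terms in $\|x\|^2$. Multiplying by $2/\sigma_f$ and using $\|z^+\|\le W_{k+1}$, we get
\[
W_{k+1}^2\le\mu^2W_k^2+\tfrac{2\theta}{\sigma_f}\|e\|\,W_{k+1}.
\]
For nonnegative numbers, $t^2\le a^2+bt$ implies $t\le a+b$, which proves the last claim.
\end{IEEEproof}

\subsection{Original form of Assumptions~\ref{as:bits} and~\ref{as:bits2}}\label{a:const}
This subsection only translates notation. Assumption~III.10 of \cite{PZJ} requires $a_1+a_2\alpha+a_3\beta\le C_\alpha/2$ and $b_1+b_2\alpha+b_3\beta\le C_\beta/2$. With $h=\frac{M\sqrt{\bar m}(1+\kappa)}{L(\kappa+\gamma-1)(1-\gamma)}$ and $r=dL_{\max}+\sqrt L$, its coefficients are
\begin{align*}
a_1&=\tfrac{1+\kappa}\kappa\|x^0-x^\star\|,&a_2&=hr+\tfrac{M\sqrt{\bar m}}\kappa,&a_3&=h\sqrt d,\\
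b_1&=L_{\max}a_1,&b_2&=L_{\max}\big(hr+\tfrac{1+\kappa}\kappa d\sqrt{\bar m}\big),&b_3&=L_{\max}a_3+\tfrac s\kappa .
\end{align*}
Since $C_1+\sqrt{2L}\,C_2=M\sqrt{\bar m}(r\alpha+\sqrt d\,\beta)$, we have $\frac{1+\kappa}\kappa B=a_1+hr\alpha+a_3\beta$. Multiplying the two inequalities by $\kappa$ therefore gives exactly Assumption~\ref{as:bits}.

Assumption~III.17 of \cite{PZJ} requires $a_4+a_5\alpha+a_6\beta\le C_\alpha/2$ and $b_4+b_5\alpha+b_6\beta\le C_\beta/2$. Put $h'=\frac{M\sqrt{\bar m}(1+\kappa)}{\sigma_f(\kappa-\mu)\mu}$ and $r'=6dL_{\max}/\kappa+2\sqrt L+\sqrt{\sigma_f}$. As $2\kappa^2+3\kappa+1=c\kappa(1+\kappa)$, its coefficients are
\begin{align*}
a_4&=\tfrac{2(1+\kappa)}\kappa\sqrt{\tfrac{f(x^0)-f(x^\star)}{\sigma_f}},&a_5&=h'r'+\tfrac{M\sqrt{\bar m}}\kappa,&a_6&=2h'\sqrt d,\\
b_4&=cL_{\max}a_4,&b_5&=cL_{\max}\big(h'r'+\tfrac{1+\kappa}\kappa d\sqrt{\bar m}\big),&b_6&=cL_{\max}a_6+\tfrac s\kappa .
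\end{align*}
Here $\frac{1+\kappa}\kappa B'=a_4+h'r'\alpha+a_6\beta$, and multiplying by $\kappa$ gives exactly Assumption~\ref{as:bits2}.

\end{document}
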